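# Evolutionary variational inequalities as slow limits of dynamic traffic equilibria: error bounds and selection of path flows

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the evolutionary variational inequality of traffic theory with dynamic user equilibria in which vehicles actually travel through the network. The network and the O/D pairs are arbitrary. Link costs are separable, convex and nondecreasing, links follow a first-in-first-out whole-link law, and demand vanishes at both ends of the period. If the data have modulus of continuity $\omega$ and are run on the time scale $1/\varepsilon$, the travel times of every dynamic equilibrium lie within $O(\omega(\varepsilon)^{1/2})$, in $L^2$, of those given by the variational inequality. The exponent $1/2$ is optimal. For Lipschitz data the convergence is uniform, and the limit path flows solve a second variational inequality, posed on the solution set of the first. This selection can force the path flows to jump even when the data are polynomial.

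**Keywords** Traffic equilibrium problems · Evolutionary variational and quasi-variational inequalities · Dynamic user equilibrium · Quasi-static limit · Minty's inequality

## 1 Introduction

The evolutionary variational inequality of Ref. [8] describes a network with time-dependent demand by imposing Wardrop's condition at each instant. For strongly monotone nonlinear costs, Barbagallo [1] proved that its solution is continuous in time, and Lipschitz estimates followed in Refs. [5,16]. In this model, however, a vehicle loads all the links of its path at the moment it departs. In the dynamic user equilibria of Refs. [6,9,17], it reaches them one after another and anticipates the congestion it will meet.

It is therefore basic to know whether the first model approximates the second, and how well. Moreover, path flows are seldom unique, so one also wants to know which solution is the relevant one and whether it is continuous.

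The closest results we know concern point queues with one O/D pair and constant inflow. There, dynamic equilibria reach a steady state [7,18]; see Ref. [11] for tolls. We know of no error estimate for time-varying demand.

We treat any number of O/D pairs, with the capacity constraints of Ref. [1]. We assume time-independent separable convex nondecreasing link costs, a link law of the type introduced in Ref. [4], and a demand that starts and ends at zero. Let $\varepsilon$ be the ratio between the time scale of a trip and that of the data. The following results hold for every dynamic equilibrium.

- For continuous data, the $L^2$ error in the travel times is $O(\omega(\varepsilon)^{1/2})$ (Theorem 2).
- For Lipschitz data, the limit path flows minimize an explicit linear functional over the static equilibria (Theorem 3).
- The error is $O(\varepsilon)$ if, in addition, the link costs are strongly increasing, the static link times have a derivative of bounded variation, and either link flows determine path flows or there is a single origin with unrestricted route choice (Theorem 4).

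A network with two bridges shows that the exponent $1/2$ is optimal. On the same network, a quadratic demand gives an error of exact order $\varepsilon^{5/6}$ and a discontinuous limit (Theorem 5). Thus the model is in general not first-order accurate, and its continuous solutions need not be the ones that traffic follows.

The main tool is an inequality of Minty type which requires no monotonicity of the dynamic cost operator. Its proof uses the dual objective as a potential, an idea from Ref. [7], and a logarithmic entropy, in the spirit of Bramson's work on queues with fixed routing [2].

Section 2 presents the two models, and Sect. 3 proves the Minty-type inequality. Section 4 contains the convergence theorems and Sect. 5 the examples. Section 6 deals with elastic demand.

## 2 The dynamic models

Consider a network with link set $L$, with $l$ O/D pairs and $m$ paths. Each path consists of at most $n$ distinct links, and each link lies on some path. Let $\Phi$ and $\Delta$ be the pair-path and link-path incidence matrices. Each link has a convex nondecreasing cost $c_e:[0,\infty)\to(0,\infty)$, and we put $a_e=c_e(0)$. Constant costs and the usual costs $a_e+k_ex^4$ are allowed. The path cost is $C(F)=\Delta^{\top}c(\Delta F)$.

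For $b=(\lambda,\mu,\rho)\in\mathbb R^m_+\times\mathbb R^m_+\times\mathbb R^l_+$ set
$$\mathbf K(b)=\{F\in\mathbb R^m:\lambda\le F\le\mu,\ \Phi F=\rho\},\qquad \sigma(b,p)=\min_{F\in\mathbf K(b)}\langle p,F\rangle .$$
Fix $R>0$, and let $\mathcal B$ be the convex set of those $b$ with $\mathbf K(b)\neq\emptyset$ and $\sum_j\rho_j\le R$. By *admissible data* we mean a continuous map $b:[0,T]\to\mathcal B$ with $\rho(0)=\rho(T)=0$. We extend it by constants outside $[0,T]$. The evolutionary variational inequality is
$$H(t)\in\mathbf K(b(t)):\quad\langle C(H(t)),F-H(t)\rangle\ge0,\quad\forall F\in\mathbf K(b(t)),\ \text{a.e. in }[0,T].\tag{1}$$

For fixed $b$, its solution set $\mathbf P(b)$ is the compact convex set of minimizers of $\sum_e\int_0^{(\Delta F)_e}c_e$ over $\mathbf K(b)$. Since each $c_e$ is monotone, the link times $\tau^*(b)=c(\Delta F)$ are the same for all $F\in\mathbf P(b)$.

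We need a proximity lemma of a classical kind (compare Ref. [12]).

**Lemma 1** *There is $\kappa$, depending only on the network, with the following property. For all continuous convex $J_e:[0,\infty)\to\mathbb R$ and all $p\in\mathbb R^m$, the set of minimizers of $\sum_eJ_e((\Delta F)_e)+\langle p,F\rangle$ over $\mathbf K(b)$ is $\kappa$-Lipschitz in $b\in\mathcal B$ for the Hausdorff distance.*

*Proof* The vectors $(F-\lambda,\mu-F,\Delta F,b)$ with $\Phi F=\rho$ form a linear space. Let $v,\hat v$ correspond to minimizers $F,\hat F$ for $b,\hat b$. By Ref. [19], $\hat v-v$ is a sum of vectors of this space which have minimal support and whose nonzero entries have the signs of the corresponding entries of $\hat v-v$.

Up to scaling there are finitely many vectors of minimal support. As no cancellation occurs, the summands with nonzero $b$-part have total norm $O(|\hat b-b|)$. Let $(Z,-Z,\Delta Z,0)$ be the sum of the others. Then $|\hat F-Z-F|\le\kappa|\hat b-b|$.

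Each entry of $(Z,-Z,\Delta Z)$ lies between $0$ and the corresponding entry of $\hat v-v$. Hence $F+Z\in\mathbf K(b)$ and $\hat F-Z\in\mathbf K(\hat b)$. By convexity, the sum of the objective values at these two points is at most the sum at $F$ and $\hat F$. So $\hat F-Z$ is a minimizer for $\hat b$. □

In particular $\mathbf P$ and $\tau^*$ are Lipschitz. If $b(\cdot)$ is Lipschitz, then through each point of $\mathbf P(b(t_0))$ there passes a Lipschitz selection $F$ of $\mathbf P(b(\cdot))$ with $|F'|\le\kappa|b'|$. To obtain it, follow nearest points along finer and finer partitions.

Moreover, $\sigma(b,p)-\sigma(b,\hat p)=\int_0^1\langle F_u,p-\hat p\rangle du$, where $F_u$ is any minimizer for the cost vector $\hat p+u(p-\hat p)$. Lemma 1 therefore gives
$$|\sigma(b,p)-\sigma(b,\hat p)-\sigma(\hat b,p)+\sigma(\hat b,\hat p)|\le\kappa|b-\hat b|\,|p-\hat p|.\tag{2}$$

Now let vehicles travel, in a physical time denoted by $s$ or $\theta$. A *departure rate* is a measurable $h:\mathbb R\to\mathbb R^m_+$ which vanishes outside an interval $[0,S]$ and satisfies $\sum_rh_r\le R$.

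A vehicle entering link $e$ at time $s$ leaves it at $E_e(s)=s+\tau_e(s)$. If it departs at $\theta$ on the path $r=(e_1,\dots,e_k)$, its entry times and its travel time are
$$A_{r,e_1}(\theta)=\theta,\qquad A_{r,e_{i+1}}=E_{e_i}\circ A_{r,e_i},\qquad\Psi_r=\sum_{e\in r}\tau_e\circ A_{r,e}.$$

**Definition 1** A *loading* of $h$ consists of locally absolutely continuous functions $\tau_e$ and locally bounded measurable functions $f_e,x_e\ge0$ such that $\tau_e=a_e$ on $(-\infty,0]$, $E_e$ is nondecreasing, and
$$\int\varphi f_e\,ds=\sum_{r\ni e}\int\varphi(A_{r,e}(\theta))\,h_r(\theta)\,d\theta,\quad\forall\varphi\in C_c(\mathbb R),\tag{3}$$
$$\tau_e=c_e(x_e),\qquad f_e=x_e(1+\tau_e')\quad\text{a.e.}\tag{4}$$

Here $f_e$ is the inflow rate. Since (3) is an identity of measures, it extends to all Borel $\varphi$ with $\varphi f_e$ integrable. By conservation of vehicles, $x_e(s)$ is the outflow rate at time $E_e(s)$. So (4) is the whole-link law of Ref. [4], with all the weight placed on the outflow. Point queues with hard capacities, kinematic waves and spillback are not covered.

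**Definition 2** Let $b$ be admissible, $\varepsilon>0$ and $S=T/\varepsilon$. A departure rate $h$ is a *dynamic equilibrium at scale $\varepsilon$* if, for a.e. $\theta$,
$$h(\theta)\in\mathbf K(b(\varepsilon\theta)),\qquad\langle\Psi(\theta),h(\theta)\rangle=\sigma(b(\varepsilon\theta),\Psi(\theta)).\tag{5}$$

This is (1) with $C$ replaced by the travel times that drivers experience.

Put $G_e(\tau)=\sup_{x\ge0}\big(\tau x-\int_0^xc_e\big)$ and $y_e=G_e(\tau_e)$. Then $G_e(a_e)=0$ and $x\in\partial G_e(c_e(x))$. If $c_e$ is constant, then $y_e=0$. Otherwise $c_e$ is unbounded, and $G_e$ is finite and strictly increasing on $[a_e,\infty)$. In both cases
$$y_e'=x_e\tau_e'=f_e-x_e.\tag{6}$$

We shall use Minty's argument in the following form. Suppose that $0\le x^k\rightharpoonup x$ weakly\* in $L^\infty$ of a bounded interval and $c_e(x^k)\to\tau$ in $L^2$. Then $\tau\ge a_e$ and $(\tau-c_e(z))(x-z)\ge0$ a.e. for every $z\ge0$, so $\tau=c_e(x)$.

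The existence proof below follows the usual scheme (see Refs. [6,17]).

**Lemma 2** *Every departure rate has a unique loading. There is $M$, depending only on the network, the costs and $R$, such that $\tau_e,f_e,x_e\le M$, and such that $\tau_e=a_e$ and $f_e=x_e=0$ outside $[0,S+M]$. Dynamic equilibria exist for all admissible data and all $\varepsilon>0$.*

*Proof* *One link.* Let $f_e$ be given and let $c_e$ be nonconstant, the other case being trivial. Define $\gamma(y)=\partial G_e(G_e^{-1}(y))$ for $y>0$ and $\gamma(0)=(-\infty,\max\partial G_e(a_e)]$. This graph is maximal monotone. So the problem $y'\in f_e-\gamma(y)$, $y(0)=0$, has a unique locally absolutely continuous solution [3, Chap. III]. By (6), every loading solves this problem.

Conversely, put $x_e=f_e-y'$ and $\tau_e=G_e^{-1}(y)\ge a_e$. On the open set $\{y>0\}$, the function $\tau_e$ is locally absolutely continuous and $E_e'=f_e/x_e\ge0$. On its complement, $E_e(s)=s+a_e$ and $x_e=f_e$ a.e. Thus $E_e$ is continuous, nondecreasing and maps null sets to null sets. It is therefore locally absolutely continuous, and (4) holds.

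*The network.* The outflow of $e$ is the image of the measure $x_eE_e'\,ds$ under $E_e$, so its density is at most $\sup x_e$. Crossing a link takes time at least $\min_ea_e>0$. Hence the loading is constructed, uniquely, on successive intervals of this length.

*Bounds.* Let $M_0=\max_ec_e(2nR)$. Suppose that the largest link time up to some instant is $\bar\tau=\tau_e(s)>M_0$. Let $u<s$ be the last time at which $E_e(u)=s+M_0$. Then $u\ge s-\bar\tau$. On $(u,s]$ we have $\tau_e>M_0$, and so $x_e>2nR$. The vehicles entering $e$ during $(u,s]$ departed during $[s-n\bar\tau,s]$. Hence
$$2nR(\bar\tau-M_0)\le\int_u^sf_e\le nR\bar\tau,$$
that is, $\bar\tau\le2M_0$.

This bounds $x_e$ on links with nonconstant cost. The other links merely translate the flow of each path in time. So all $f_e$ and $x_e$ are bounded. After time $S+2nM_0$ the inflows vanish, and then $\tau_e'=-1$ as long as $\tau_e>a_e$.

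*Equilibria.* Let $h^k\rightharpoonup h$ weakly\*. By (6), along a subsequence $\tau^k$ converges uniformly and $f^k,x^k$ converge weakly\*. Relations (3) and (6) pass to the limit, and so does $\tau_e=c_e(x_e)$, by Minty's argument. The limit is thus the loading of $h$. Hence $h\mapsto\tau$ and $h\mapsto\Psi$ are continuous from the weak\* to the uniform topology.

Associate with $h$ the set of departure rates which satisfy (5) for the $\Psi$ of $h$. This map has nonempty convex values and closed graph, on a weakly\* compact metrizable convex set. By the Kakutani–Fan–Glicksberg theorem [10], it has a fixed point. □

We enlarge $M$ so that $M\ge R$ and $M\ge c_e(R)$ for all $e$.

## 3 A Minty-type inequality for dynamic equilibria

In this section all functions depend on physical time. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, and $\|\cdot\|=\|\cdot\|_2$. Constants, including those implied by $\lesssim$ and $O(\cdot)$, depend only on the network, the costs and $R$. We assume the following.

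**(H1)** The map $b:\mathbb R\to\mathcal B$ is Lipschitz with $|b'|\le\varepsilon_0$. On $(-\infty,0]$ and on $[S,\infty)$ it is constant, with $\rho=0$.

**(H2)** The departure rate $h$ vanishes outside $[0,S]$, and $|h-\tilde h|\le\beta$. Here $\tilde h$ is measurable and $\tilde h(\theta)$ minimizes $\langle\Psi(\theta),\cdot\rangle$ over $\mathbf K(b(\theta))$, where $\Psi$ comes from the loading of $h$.

**(H3)** The map $F$ is a Lipschitz selection of $\mathbf P(b(\cdot))$.

The defect $\beta$ serves only to treat data which are merely continuous. Put
$$x^*=\Delta F,\qquad\tau^*=c(x^*),\qquad C^*=\Delta^\top\tau^*,\qquad\delta=\tau-\tau^*.$$
Define $B_{r,e}$ and $\Psi^*$ as $A_{r,e}$ and $\Psi$ were defined, with $\tau^*$ in place of $\tau$. Let $q=\Psi^*-C^*$.

Since $|\tau^{*\prime}|\lesssim|b'|$, we can fix the constant $\varepsilon_0>0$ so that $|\tau_e^{*\prime}|\le1$ and $\frac12\le B_{r,e}'\le2$. Composition with $B_{r,e}$ is then bounded on $L^1$ and $L^2$. For Lipschitz $g$ we have $|g(B_{r,e}(\theta))-g(\theta)|\le\int_\theta^{\theta+nM}|g'|$. Together with the chain rule, this yields, for $p=1,2$,
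$$\|g\circ B_{r,e}-g\|_p\lesssim\|g'\|_p,\qquad\|q\|_p\lesssim\|b'\|_p,\qquad\|B_{r,e}'-1\|\lesssim\|b'\|.\tag{7}$$

We write $A,B$ for $A_{r,e},B_{r,e}$ when the indices are clear. The map $A$ may be constant on intervals, so it cannot be used as a change of variable. The first-in-first-out property makes up for this.

**Lemma 3** *For all $e\in r$ and every Lipschitz $g$ with $g'\in L^2$,*
$$\|A-B\|+\|\tau_e\circ A-\tau_e\circ B\|+\|\Psi-\Psi^*\|\lesssim\|\delta\|,\tag{8}$$
$$\|g\circ A-g\circ B\|_1\lesssim\|\delta\|\,\|g'\|.\tag{9}$$

*Proof* Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, which is bounded on $L^2$. The function $\delta_e(s)+2s$ is nondecreasing. Compare its value at $A$ with its averages over the two adjacent intervals of length $|A-B|$. This gives
$$|\delta_e(A)|\le4(\mathcal M\delta_e)(B)+|A-B|,$$
which also holds if $A=B$, by continuity of $\delta_e$.

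At the exit of $e$, the difference $A-B$ becomes $A-B+\delta_e(A)+\tau_e^*(A)-\tau^*_e(B)$. Its modulus is at most $3|A-B|+4(\mathcal M\delta_e)(B)$. Since $A=B$ on the first link, induction along the path proves (8).

Finally, $|g(A)-g(B)|\le2|A-B|\,(\mathcal Mg')(B)$, and the Cauchy–Schwarz inequality gives (9). □

**Lemma 4** *We have $\|y'\|^2\lesssim\|b'\|\,(\|\delta\|+\|b'\|)+\beta(S+1)$.*

*Proof* By (4), (6) and the inequality $z\log z-z+1\ge(\sqrt z-1)^2$,
$$f_e\log E_e'-y_e'\ge(\sqrt{f_e}-\sqrt{x_e})^2\ge\frac{|y_e'|^2}{4M},$$
where $0\log0=0$. The function $f_e\log E_e'$ lies between $y_e'$ and $f_e\tau_e'$, so it is integrable. Also $\int y_e'=0$.

The set where $E_e$ has no positive finite derivative is null for $f_e\,ds$. By (3), the chain rule therefore applies at $h_r\,d\theta$-almost every $\theta$, and gives
$$\sum_{e\in r}\log E_e'(A_{r,e}(\theta))=\log(1+\Psi_r'(\theta))\le\Psi_r'(\theta).$$
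Multiply by $h_r$, integrate, sum over $r$ and use (3). We obtain
$$\|y'\|^2\le4M\int\langle h,\Psi'\rangle\,d\theta.\tag{10}$$

The map $\theta+\Psi_r(\theta)$ is a composition of nondecreasing locally absolutely continuous maps. So $\Psi_r$ is locally absolutely continuous and $\Psi_r'\ge-1$. Outside an interval of length $S+O(1)$ it equals $\sum_{e\in r}a_e$. Hence $\|\Psi'\|_1\lesssim S+1$, and replacing $h$ by $\tilde h$ in (10) costs $O(\beta(S+1))$.

Take a partition $0=\theta_0<\dots<\theta_k=S$, and set
$$b_i=b(\theta_i),\qquad D_i(\theta)=\sigma(b_i,\Psi(\theta))-\sigma(b_i,C^*(\theta)).$$
At a.e. $\theta$, the derivative of $\sigma(b_i,\Psi(\cdot))$ is $\langle Z,\Psi'(\theta)\rangle$ for every minimizer $Z$ of $\langle\Psi(\theta),\cdot\rangle$ over $\mathbf K(b_i)$. By Lemma 1, we can choose $Z$ within $\kappa|b(\theta)-b_i|$ of $\tilde h(\theta)$. The same holds for $C^*$ and $F$.

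Since $\mathbf K(b_0)=\mathbf K(b_k)=\{0\}$, we have $D_0=D_k=0$. As the mesh tends to zero, it follows that
$$\begin{aligned}\int\big(\langle\tilde h,\Psi'\rangle-\langle F,C^{*\prime}\rangle\big)&=\sum_{i=0}^{k-1}\big(D_i(\theta_{i+1})-D_i(\theta_i)\big)+o(1)\\&=\sum_{i=1}^{k}\big(D_{i-1}(\theta_i)-D_i(\theta_i)\big)+o(1).\end{aligned}$$
By (2), the left side is thus at most $\kappa\int|b'|\,|\Psi-C^*|$.

Now $\int\langle F,C^{*\prime}\rangle=\sum_e\int(G_e(\tau_e^*))'=0$, while $\|\Psi-C^*\|\lesssim\|\delta\|+\|b'\|$ by (7) and (8). The lemma follows. □

Lemma 4 controls $x_e\tau_e'$, which says little about $\tau_e'$ on a nearly empty link. The convexity of the costs handles such links.

**Lemma 5** *Let $x,x^*\ge0$, let $\hat\tau$ be a value of $c_e$, and let $0<\eta\le\frac12$. Then*
$$x^*(\hat\tau-c_e(x))_+\le\eta^{-1}|G_e(\hat\tau)-G_e(c_e(x))|+2\eta\,(x-x^*)(c_e(x)-c_e(x^*)).$$

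*Proof* We may assume $\hat\tau>c_e(x)$. Put $z=\max(x,\eta x^*)$. Since $G_e$ is nondecreasing and $z\in\partial G_e(c_e(z))$,
$$\eta x^*(\hat\tau-c_e(z))_+\le G_e(\hat\tau)-G_e(c_e(x)).$$
It remains to bound $x^*(c_e(z)-c_e(x))$, which vanishes unless $x<\eta x^*$. In that case $x^*\le2(x^*-x)$ and $z-x\le\eta(x^*-x)$. Convexity then gives $c_e(z)-c_e(x)\le\eta(c_e(x^*)-c_e(x))$. □

**Theorem 1** *There are constants $\nu,\Gamma>0$ such that, under* (H1)–(H3),
$$\nu\|\delta\|^2+\int\langle\Psi^*,h-F\rangle\,d\theta\le\Gamma\big(\|b'\|^2+\|F'\|^2+\beta(S+1)\big).\tag{11}$$

*Proof* Put $I=\int\langle x-x^*,\delta\rangle$ and $X=\|\delta\|(\|y'\|+\|b'\|+\|F'\|)$. The costs are nondecreasing and Lipschitz on $[0,M]$, so $I\ge4\nu\|\delta\|^2$ for some $\nu>0$. Sums below run over all pairs $e\in r$.

By (3), (6) and (9),
$$\begin{aligned}\int\langle\Psi-\Psi^*,h\rangle&=\int\langle f,\delta\rangle+\sum\int h_r\big(\tau_e^*(A)-\tau_e^*(B)\big)\\&=\int\langle x,\delta\rangle+O(X).\end{aligned}\tag{12}$$
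On the other hand,
$$\int\langle\Psi-\Psi^*,F\rangle=\sum\int F_r\,\delta_e(B)+\sum\int F_r\big(\tau_e(A)-\tau_e(B)\big).\tag{13}$$

By (7), $\|F_r-(F_r\circ B)B'\|\lesssim\|F'\|+\|b'\|$. A change of variable shows that the first sum in (13) is $\int\langle x^*,\delta\rangle+O(X)$.

In the second sum we use $0\le F_r(B)\le x_e^*(B)$ to write
$$F_r\big(\tau_e(A)-\tau_e(B)\big)\le x_e^*(B)\big(\tau_e(A)-\tau_e(B)\big)_++|F_r-F_r(B)|\,|\tau_e(A)-\tau_e(B)|.$$
The last term has integral $O(X)$, by (7) and (8). By Lemma 5, the preceding term is at most
$$\eta^{-1}|y_e(A)-y_e(B)|+2\eta\,\big((x_e-x_e^*)\delta_e\big)(B).$$
By (9), its integral is $O(\eta^{-1}X)+O(\eta I)$. Fix $\eta$ so small that the terms $O(\eta I)$ add up to at most $I/2$. Subtracting (13) from (12), we get
$$\int\langle\Psi-\Psi^*,h-F\rangle\ge2\nu\|\delta\|^2-O(X).$$

By Lemma 4 and Young's inequality, the term $O(X)$ is at most $\nu\|\delta\|^2$ plus a constant times $\|b'\|^2+\|F'\|^2+\beta(S+1)$. Finally, $\langle\Psi,\tilde h-F\rangle\le0$, so $\int\langle\Psi,h-F\rangle\lesssim\beta S$. This proves (11). □

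## 4 Convergence for evolutionary variational inequalities

We return to admissible data on $[0,T]$. For each $\varepsilon$ choose any dynamic equilibrium at scale $\varepsilon$, and write $h^\varepsilon(t)=h(t/\varepsilon)$, $\tau^\varepsilon(t)=\tau(t/\varepsilon)$, and so on. Put $\tau^*(t)=\tau^*(b(t))$ and $C^*=\Delta^\top\tau^*$. A dot denotes $d/dt$. The norm $\|\cdot\|$ still refers to physical time, so that $\|\tau^\varepsilon-\tau^*\|^2_{L^2(0,T)}\le\varepsilon\|\delta\|^2$.

**Theorem 2** *Let $b$ be admissible, with modulus of continuity $\omega$. For $0<\varepsilon\le T$,*
$$\int_0^T\big(|\tau^\varepsilon-\tau^*|^2+|\Psi^\varepsilon-C^*|^2\big)\,dt\le\Gamma_1T\,\omega(\varepsilon),\tag{14}$$
*where $\Gamma_1$ depends only on the network, the costs and $R$. Every weak\* limit point of $h^\varepsilon$ in $L^\infty(0,T)$, as $\varepsilon\to0$, solves* (1).

*Proof* The integrand is bounded, so we may assume $2\omega(\varepsilon)\le\varepsilon_0$. Let $\tilde b$ be the piecewise linear interpolant of $b$ on a uniform partition with mesh in $[\varepsilon/2,\varepsilon]$. It is admissible, and $|\tilde b-b|\le\omega(\varepsilon)$. In physical time, $|\tilde b'|\le2\omega(\varepsilon)$.

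By Lemma 1, (H1)–(H3) hold for $\tilde b$ with $\beta=\kappa\omega(\varepsilon)$ and $|F'|\le\kappa|\tilde b'|$. For the quantities attached to $\tilde b$ we have $\langle C^*,\tilde h-F\rangle\ge0$. With (7), this gives
$$\int\langle\Psi^*,F-h\rangle\lesssim\beta S+\|q\|_1\lesssim S\omega(\varepsilon).$$
Since $S\ge1$, the estimates (11), (7) and (8) yield $\|\delta\|^2+\|\Psi-C^*\|^2\lesssim S\omega(\varepsilon)$. Rescaling time and using $|\tau^*(\tilde b)-\tau^*(b)|\lesssim\omega(\varepsilon)$, we obtain (14).

Let $h^\varepsilon\rightharpoonup H$ along a sequence. The constraints are linear, so $H(t)\in\mathbf K(b(t))$ a.e. Since $|A_{r,e}(\theta)-\theta|\le nM$, relation (3) gives $f^\varepsilon\rightharpoonup\Delta H$. By (6), $x^\varepsilon=f^\varepsilon-\varepsilon\dot y^\varepsilon\rightharpoonup\Delta H$ as well. Minty's argument and (14) give $c(\Delta H)=\tau^*$, that is, $C(H)=C^*$. Passing to the limit in (5), we get $\langle C(H),H\rangle=\sigma(b,C(H))$ a.e., which is (1). □

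For Lipschitz data, $\tau^*$ is Lipschitz. We can then define, for each path $r=(e_1,\dots,e_k)$,
$$Q_r(t)=\sum_{1\le i<j\le k}\tau^*_{e_i}(t)\,\dot\tau^*_{e_j}(t).$$
Thus $Q_r$ weights the rate of change of each link time by the time needed to reach that link. The next theorem identifies the solutions of (1) which can arise as limits.

**Theorem 3** *Let $b$ be admissible and Lipschitz. Then $\tau^\varepsilon\to\tau^*$ uniformly on $[0,T]$, and $\|\tau^\varepsilon-\tau^*\|_{L^2(0,T)}=o(\varepsilon^{1/2})$. Every weak\* limit point $H$ of $h^\varepsilon$ solves*
$$H(t)\in\mathbf P(b(t)):\quad\langle Q(t),F-H(t)\rangle\ge0,\quad\forall F\in\mathbf P(b(t)),\ \text{a.e. in }[0,T].\tag{15}$$

*Proof* Let $F$ be a Lipschitz selection of $\mathbf P(b(\cdot))$ on $[0,T]$. For small $\varepsilon$, Theorem 1 applies to $b(\varepsilon\,\cdot)$ and $F(\varepsilon\,\cdot)$ with $\beta=0$. Since $\langle C^*,h-F\rangle\ge0$, it gives
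$$\nu\|\delta\|^2\le\int_0^T\langle\varepsilon^{-1}q^\varepsilon,F-h^\varepsilon\rangle\,dt+\Gamma\varepsilon\int_0^T(|\dot b|^2+|\dot F|^2)\,dt.$$
Here
$$q_r^\varepsilon(t)=\sum_{e\in r}\big(\tau_e^*(t+\varepsilon u^\varepsilon_{r,e}(t))-\tau_e^*(t)\big),\qquad u^\varepsilon_{r,e}(t)=B_{r,e}(t/\varepsilon)-t/\varepsilon.$$
As $\varepsilon\to0$, $u^\varepsilon_{r,e}(t)$ tends to the sum of the $\tau^*_{e'}(t)$ over the links $e'$ preceding $e$ on $r$. Hence $\varepsilon^{-1}q^\varepsilon\to Q$ boundedly and almost everywhere. Along any sequence with $h^\varepsilon\rightharpoonup H$, we obtain
$$\nu\limsup\|\delta\|^2\le\int_0^T\langle Q,F-H\rangle\,dt.\tag{16}$$

We claim that Lipschitz selections are dense in $L^1$ among the measurable ones. Let $V$ be a measurable selection. Let $\varphi_i$ be the hat functions of a uniform partition $(t_i)$ of mesh $w$, and put $V_i=\int\varphi_iV/\int\varphi_i$. By Lemma 1 and convexity, $V_i$ is within $O(w)$ of $\mathbf P(b(t_i))$. Choose a selection $F_i$ with $|\dot F_i|\le\kappa|\dot b|$ and $|F_i(t_i)-V_i|=O(w)$. Then $\sum\varphi_iF_i$ is a Lipschitz selection. It lies within $O(w)$ of $\sum\varphi_iV_i$, which tends to $V$ in $L^1$ as $w\to0$. This proves the claim.

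So (16) holds for every measurable selection $F$, and $H$ is one by Theorem 2. Choosing a measurable $F$ which minimizes $\langle Q(t),\cdot\rangle$ over $\mathbf P(b(t))$ gives (15).

Choosing $F=H$ gives $\|\delta\|\to0$ along the sequence, and hence, by weak\* compactness, along the whole family. This is the bound $o(\varepsilon^{1/2})$.

Finally, recall that $\delta_e'\ge-2$. If $|\delta_e|$ takes the value $d$, then $|\delta_e|\ge d/2$ on an interval of length $d/4$. So $\sup|\delta_e|^3\le16\|\delta\|^2\to0$. □

**Theorem 4** *Let $b$ be admissible and Lipschitz, let $c_e'(0+)>0$ for all $e$, and let $\dot\tau^*$ have bounded variation. Assume one of the following:*

(i) $\ker\Delta\cap\ker\Phi=\{0\}$;

(ii) *all pairs have the same origin, all simple paths joining each pair are available, and $\lambda_r=0$, $\mu_r\ge R$ for all $r$.*

*Then, for any solution $H$ of* (1),
$$\|\tau^\varepsilon-\tau^*\|_{L^2(0,T)}+\|x^\varepsilon-\Delta H\|_{L^2(0,T)}=O(\varepsilon),$$
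*with a constant which also depends on the data.*

*Proof* Fix a Lipschitz selection $F$. The costs are strictly increasing, so $x^*=\Delta F=\Delta H$. We work in physical time with $\varepsilon$ small. We claim that there is a compactly supported Lipschitz map $z:\mathbb R\to\mathbb R^L$ such that
$$\int\langle\Psi^*,h-F\rangle\ge\int\langle z,\Delta h-x^*\rangle-O(\varepsilon),\qquad\|z\|^2+\|z'\|_1=O(\varepsilon).\tag{17}$$

In case (i), let $\Pi$ be a matrix with $\Pi\Delta=\mathrm{id}$ on $\ker\Phi$, and take $z=\Pi^\top q$. Then $\langle z,\Delta h-x^*\rangle=\langle q,h-F\rangle\le\langle\Psi^*,h-F\rangle$.

In case (ii), let $u_e(\theta)$ be the distance from the origin to the tail of $e$ for the lengths $\tau^*(\theta)$. Take $z_e(\theta)=\tau_e^*(\theta+u_e(\theta))-\tau_e^*(\theta)$. Let $g_r\ge0$ be the excess of $C_r^*$ over the least cost for its O/D pair. The length of the part of $r$ preceding $e$ lies in $[u_e,u_e+g_r]$, and it differs from $B_{r,e}(\theta)-\theta$ by $O(\varepsilon)$. Thus
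$$q_r=(\Delta^\top z)_r+O(\varepsilon g_r+\varepsilon^2).$$
Moreover $F_rg_r=0$ and $\langle C^*,h-F\rangle=\sum_rh_rg_r$. This sum absorbs the terms $O(\varepsilon g_r)$, and the first part of (17) follows.

In both cases $z$ is a linear combination of functions $\tau_e^*(\theta+u(\theta))-\tau^*_e(\theta)$ with $0\le u\le nM$ and $u'=O(\varepsilon)$. Such a function is $O(\varepsilon)$ and is supported in an interval of length $O(1/\varepsilon)$. The $L^1$ norm of its derivative is at most $nM\operatorname{Var}(\tau_e^{*\prime})+O(\varepsilon)=O(\varepsilon)$. This proves (17).

Let $W(s)=\int_{-\infty}^s(\Delta h-f)$. Its component $W_e$ counts the vehicles under way toward $e$, so $0\le W_e\le nMR$. By (6),
$$\Delta h-x^*=(x-x^*)+(W+y)',\qquad|x_e-x_e^*|\le|\delta_e|/c_e'(0+).$$
Integrating by parts in (17) and using (11), we find $\nu\|\delta\|^2\le O(\varepsilon^{1/2})\|\delta\|+O(\varepsilon)$. Hence $\|\delta\|^2+\|x-x^*\|^2=O(\varepsilon)$, and rescaling time completes the proof. □

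**Remark 1** In case (i), $C$ is strongly monotone on the feasible sets, as in Ref. [1]. The assumption on $\dot\tau^*$ holds for polynomial costs and piecewise polynomial data, because $\tau^*$ is then Lipschitz and semialgebraic.

## 5 Optimality and loss of continuity

Consider two O/D pairs $(o_i,d_i)$, $i=1,2$, and two bridges $j=1,2$, each of cost $1+x$. A link of constant cost joins $o_i$ to the entrance of bridge $j$. Its cost is $1$ if $i=j$ and $2$ otherwise. Another joins the exit of bridge $j$ to $d_i$, with cost $2$ if $i=j$ and $1$ otherwise.

Each pair has exactly two paths, the *near* one $(j=i)$ and the *far* one. Both pairs have demand $\rho(t)\le2$, and we take $R=4$, $\lambda_r=0$ and $\mu_r=R$.

In a solution of (1), both pairs send the same amount $u\in[0,\rho]$ along the far path, and every such $u$ is allowed. Both bridges have travel time $1+\rho$. Moreover, $Q=\dot\rho$ on near paths and $Q=2\dot\rho$ on far paths.

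**Theorem 5** *On this network the following hold.*

(a) *Let $T=1$ and $\rho(t)=4t(1-t)$. For every choice of dynamic equilibria, the far flow of each pair converges in $L^1$ to the discontinuous function $\rho\,\mathbf 1_{\{t>1/2\}}$. There are $k_1,k_2>0$ such that, for small $\varepsilon$,*
$$k_1\varepsilon^{5/6}\le\|\tau^\varepsilon-\tau^*\|_{L^2(0,1)}\le k_2\varepsilon^{5/6}.$$

(b) *Let $T=3$. There is $k>0$ such that, for every small $\varepsilon$, some admissible data with Lipschitz constant at most $1/k$ have a dynamic equilibrium at scale $\varepsilon$ with $\|\tau^\varepsilon-\tau^*\|_{L^2(0,3)}\ge k\varepsilon^{1/2}$. Hence $\omega(\varepsilon)$ cannot be raised to a higher power in* (14).

*Proof* (a) Let $U^\varepsilon\in[0,2\rho]$ be the total far flow, and let $U=2\rho\,\mathbf 1_{\{t>1/2\}}$. The far and near components of $\Psi^*$ differ by $\rho(t+2\varepsilon)-\rho(t+\varepsilon)$. Divided by $\varepsilon$, this equals $8(\frac12-t)+O(\varepsilon)$ in $L^1(0,1)$.

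Apply (11) to the selection with total far flow $V=2\rho\chi$, where $\chi$ passes linearly from $0$ to $1$ on $[\frac12,\frac12+\varepsilon^{1/3}]$. Then $\|F'\|^2=O(\varepsilon^{2/3})$ and $\int_0^1|t-\frac12|\,|V-U|\,dt=O(\varepsilon^{2/3})$. Since $(\frac12-t)(U^\varepsilon-U)\ge0$, we obtain
$$\|\delta\|^2+\int_0^1|t-\tfrac12|\,|U^\varepsilon-U|\,dt\le k_3\varepsilon^{2/3}.\tag{18}$$
This gives the upper bound. It also gives the convergence, because the far flow of each pair lies in $[0,\rho]$.

For the lower bound, (3) and (6) on the two bridges give
$$\delta_1^\varepsilon+\delta_2^\varepsilon=2\rho(t-\varepsilon)-2\rho(t)+U^\varepsilon(t-2\varepsilon)-U^\varepsilon(t-\varepsilon)-\varepsilon(\dot y_1^\varepsilon+\dot y_2^\varepsilon).$$
Multiply by $\varphi(t)=(1-|t-\frac12|/w)_+$, where $w=N\varepsilon^{1/3}$ and $N^2=16k_3$, and integrate:
$$\frac1\varepsilon\int\varphi\,(\delta^\varepsilon_1+\delta^\varepsilon_2)=\int\dot\varphi\,U^\varepsilon+\int\dot\varphi\,(y_1^\varepsilon+y_2^\varepsilon)+O(w+\varepsilon/w).$$
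By Theorem 3, $y_j^\varepsilon\to\rho^2/2$ uniformly, so the second integral on the right tends to $0$. Next, $\int\dot\varphi\,U\to-2$. Splitting the integral at $|t-\frac12|=w/8$ and using (18), we get
$$\int|\dot\varphi|\,|U^\varepsilon-U|\le\frac12+\frac{8k_3}{N^2}=1.$$
Hence $|\int\varphi(\delta^\varepsilon_1+\delta^\varepsilon_2)|\ge\varepsilon/2$ for small $\varepsilon$. Since $\|\varphi\|_{L^2}\le w^{1/2}$, the lower bound follows.

(b) Fix $\psi\in C_c^\infty(0,3)$ which is nondecreasing on $[0,1]$, equal to $1$ near $[1,2]$ and nonincreasing on $[2,3]$. In physical time put
$$x(s)=\psi(\varepsilon s),\qquad\tau=1+x,\qquad f=x(1+x').$$
Choose $\alpha$ with $\alpha/\varepsilon\in\frac\pi2+\pi\mathbb Z$ and $|\alpha-\sqrt\varepsilon|\le\pi\varepsilon$. Let $\chi(\theta)=\sin^2(\alpha(\theta-1/\varepsilon))$ on $[1/\varepsilon,2/\varepsilon]$, with $\chi=0$ before this interval and $\chi=1$ after it. Then $\chi$ is $C^{1,1}$ and $\chi''=O(\varepsilon)$.

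Let each pair send $(1-\chi(\theta-1))f(\theta+1)$ along its near path and $\chi(\theta)f(\theta+2)$ along its far path. Each bridge then has inflow $f$, so by (4) its travel time is $\tau$.

The far path is used only for $\theta>1/\varepsilon$, where $\tau(\theta+2)\le\tau(\theta+1)$. The near path is used only for $\theta<2/\varepsilon+1$, where the opposite inequality holds. So this is a dynamic equilibrium for the demand
$$\rho(\varepsilon\theta)=f(\theta+1)+\chi(\theta)\big(f(\theta+2)-f(\theta+1)\big)+\big(\chi(\theta)-\chi(\theta-1)\big)f(\theta+1).$$
Its derivative in $\theta$ is $O(\varepsilon)$. Thus for small $\varepsilon$ the data are admissible and uniformly Lipschitz in $t$.

On $[1/\varepsilon+1,2/\varepsilon]$, the error on each bridge is
$$\tau^*-\tau=\chi(\theta)-\chi(\theta-1)=\sin\alpha\,\sin\big(2\alpha(\theta-1/\varepsilon)-\alpha\big).$$
Its mean square is asymptotic to $\varepsilon/2$. □

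**Remark 2** In (a), drivers cross early while congestion is rising and late while it is falling. Problem (1) has many continuous solutions, and none of them is the limit. One of them is the maximum entropy solution $u=\rho/2$, which is the customary way of choosing path flows [15,20].

The example also shows that (15) does not follow from a Taylor expansion of the travel times. The term $\varepsilon Q$ which makes the selection is smaller than the error $\tau^\varepsilon-\tau^*$.

## 6 Convergence for evolutionary quasi-variational inequalities

In the elastic model of Refs. [1,14], demand depends on a time average of the equilibrium (see Ref. [13] for the static version). Since we control path flows only weakly, we let this dependence act through the link times.

Let $\lambda,\mu$ and $\varrho:[0,T]\times\mathbb R^L_+\to\mathbb R^l_+$ be continuous. Assume that $(\lambda,\mu,\varrho(\cdot,z))$ is admissible for every $z$. For bounded measurable $\tau:[0,T]\to\mathbb R_+^L$, define the admissible data
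$$b[\tau](t)=\Big(\lambda(t),\mu(t),\frac1T\int_0^T\varrho(t,\tau(u))\,du\Big).$$
With $\mathbf K(t,H)=\mathbf K\big(b[c(\Delta H)](t)\big)$, the quasi-variational inequality is
$$H(t)\in\mathbf K(t,H):\quad\langle C(H(t)),F-H(t)\rangle\ge0,\quad\forall F\in\mathbf K(t,H),\ \text{a.e. in }[0,T].\tag{19}$$
We call $h$ an *elastic dynamic equilibrium* at scale $\varepsilon$ if it is a dynamic equilibrium for the data $b[\tau^\varepsilon]$ produced by its own loading.

**Theorem 6** *Under these assumptions, elastic dynamic equilibria exist for every $\varepsilon>0$. Every sequence of them with $\varepsilon\to0$ has a subsequence along which $h^\varepsilon$ converges weakly\* to a solution $H$ of* (19) *and $\tau^\varepsilon\to c(\Delta H)$ in $L^2(0,T)$.*

*Proof* The map $h\mapsto b[\tau^\varepsilon]$ is continuous from the weak\* to the uniform topology, and $\sigma$ is continuous. So the fixed point argument of Lemma 2 applies without change.

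Since $\tau^\varepsilon_e\le M$, the data $b^\varepsilon=b[\tau^\varepsilon]$ are uniformly bounded and have a common modulus of continuity. Along a subsequence, $b^\varepsilon\to b$ uniformly and $h^\varepsilon\rightharpoonup H$. The constant in (14) does not depend on the data. Hence $\tau^\varepsilon\to\tau^*(b)$ and $\Psi^\varepsilon\to\Delta^\top\tau^*(b)$ in $L^2$.

As in the proof of Theorem 2, it follows that $c(\Delta H)=\tau^*(b)$ and that $H$ solves (1) for $b$. By dominated convergence, $b=b[c(\Delta H)]$, so $H$ solves (19). □
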